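# WALKERS WITH PREREQUISITES: THE COST OF AVERAGING OUT PAIRWISE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The effect of $K$ edits on a language model's representation can be divided among the edits by averaging over walkers, paths that apply them one at a time. We ask how far this average can be improved by choosing the walkers and giving each a weight. Suppose that edits interact only in pairs. If every order is allowed, a walker and its reverse are known to be exact. We show that four walkers are exact when prerequisites form disjoint chains of at most two edits, and that general prerequisites change the cost entirely. Our bounds concern the worst prerequisite order, with walkers and weights chosen from that order alone. With nonnegative weights, exactness takes $\Theta(K^2)$ walkers, so Carathéodory's bound is tight up to a constant. With real weights, reducing the error to $2^{-L}$ times the strength of the interaction takes $\Theta(KL)$ walkers, for large $K$ and $1000\log_2K\le L\le\sqrt K$. Both lower bounds come from one family of partial orders, which stores bits in its order probabilities and displays them at many different magnitudes.

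## 1 INTRODUCTION

Take the sentence *The tired baker opens the shop* and replace *tired* by *weary*, *shop* by *store* and *opens* by *opened*. If two of these edits interact, a path through the edits credits the interaction to whichever comes second. The reversed path credits it to the other, so the two paths together divide it evenly. Now add a fourth edit, *opened→locked*. It has a prerequisite, and the reversed path no longer exists. We ask how many paths must take its place.

The question comes from Anonymous (2026), who arrange edited sentences in a lattice and define the share of an edit as a precedence-constrained Shapley value (Faigle & Kern, 1992). They estimate the shares by a mean of random *walkers*, and prove that the interaction between edits is the only error of a walker that survives as the number of contexts grows. In their experiments, which include a prerequisite, this interaction is small and a few walkers suffice. Random walkers converge at the rate $m^{-1/2}$, which leaves room for a better choice.

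We study that choice for pairwise interactions, the first departure from additivity. The task is then to reproduce, with few weighted orderings, the probability that one edit precedes another in a uniformly random admissible ordering. Classical arguments put the worst-case cost of exactness between $K$ and $\binom K2+1$ walkers (§3), and we know of no earlier superlinear lower bound. Counting dimensions gives none, because the target is one particular rational point. Counting partial orders gives none either, because an order has at most $K^2$ bits and $K$ walkers already have more.

**Contributions.**

1. **Four walkers** (§2): for disjoint chains of at most two edits, four weighted walkers cancel all pairwise interactions, whatever $K$. Three cannot do so on the six-edit lattices of Anonymous (2026).
2. **The optimal rate with real weights** (§3): for every order, $O(K)$ walkers per bit of accuracy suffice on pairwise interactions. Some orders require $\Omega(K)$ per bit when the number of bits lies between $1000\log_2K$ and $\sqrt K$.
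3. **A quadratic lower bound** (§3, §4): for some orders, every average with nonnegative weights that cancels all pairwise interactions has $\Omega(K^2)$ walkers. This is optimal up to a constant.

## 2 THE PAIRWISE LATTICE AND ITS DESIGNS

### 2.1 From shares to order probabilities

The prerequisites of $K$ edits form a partial order $P$, written $\prec$. A *walker* is an admissible ordering, that is, a linear extension of $P$. Each set $S$ of edits closed under prerequisites has a mean state $\boldsymbol m_S$. The composite effect is $\boldsymbol\mu^*=\boldsymbol m_{[K]}-\boldsymbol m_\emptyset\ne\mathbf 0$, and the projection game is

$$v(S)=\langle\boldsymbol m_S-\boldsymbol m_\emptyset,\boldsymbol\mu^*\rangle/\|\boldsymbol\mu^*\|^2 .$$

The *readout* $w_k(\pi)$ is the increase of $v$ when the walker $\pi$ applies edit $k$. The *share* $\phi_k$ is its mean over all walkers. We work with population means, so contexts contribute no noise. Logarithms are to base 2.

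**Definition 2.1** (Pairwise lattice). *A lattice is* pairwise *if*
$$\boldsymbol m_S=\boldsymbol m_\emptyset+\sum_{k\in S}\boldsymbol\mu_k+\sum_{\{j,k\}\subseteq S}\boldsymbol g_{jk},$$
*where the last sum runs over incomparable pairs. With $\eta_{jk}=\langle\boldsymbol g_{jk},\boldsymbol\mu^*\rangle/\|\boldsymbol\mu^*\|^2$, its* strength *is $\eta=\max_k\sum_j|\eta_{jk}|$.*

**Definition 2.2** (Design, error). *A* design *for $P$ consists of walkers $\pi_1,\dots,\pi_m$ and real weights $\lambda_1,\dots,\lambda_m$ that sum to one. It estimates $\phi_k$ by $\hat\phi_k=\sum_r\lambda_rw_k(\pi_r)$. Let $p_{jk}$ be the fraction of all walkers that put $j$ before $k$. The* error *of the design is*
$$\mathrm{err}=\max_{j\ne k}\Big|\sum_r\lambda_r\mathbf 1[j\text{ before }k\text{ in }\pi_r]-p_{jk}\Big| . \tag{1}$$

On a pairwise lattice, $w_k(\pi)$ is a constant plus $\sum_j\eta_{jk}\mathbf 1[j\text{ before }k\text{ in }\pi]$. Hence
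$$\max_k|\hat\phi_k-\phi_k|\le\eta\cdot\mathrm{err}. \tag{2}$$
For every design with positive error and every $\eta\in(0,1)$, equality is attained. Take orthonormal $\boldsymbol\mu_k$, and let a pair attaining (1) be the only one to interact, with $\boldsymbol g_{jk}=\frac{\eta}{1-\eta}\sum_i\boldsymbol\mu_i$. The error is therefore exactly the worst share error per unit of strength, even among lattices arbitrarily close to additive.

### 2.2 Four walkers

**Proposition 2.3** (Words rewritten at most twice). *If $P$ is a disjoint union of chains of at most two edits, four walkers with weights $\frac16,\frac16,\frac13,\frac13$ have error zero. If such a $P$ has a two-edit chain and at least two unconstrained edits, no design with three or fewer walkers has error zero.*

The proof is in Appendix A. For the six-edit lattices of Anonymous (2026), four of the 360 orderings remove the entire pairwise part of the interaction.

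## 3 THE COST OF PREREQUISITES

Let $N(K,\varepsilon)$ be the least $m$ such that every order on $K$ edits has a design with at most $m$ walkers and error at most $\varepsilon$. Define $N_+(K,\varepsilon)$ in the same way with nonnegative weights.

The vector $(p_{jk})_{j<k}$ is a convex combination of the walkers' indicator vectors. Carathéodory's theorem therefore gives
$$N(K,\varepsilon)\le N_+(K,\varepsilon)\le\tbinom K2+1. \tag{3}$$
A chain of $K-1$ edits beside one unconstrained edit gives $N(K,0)\ge K$, since each position of that edit needs its own walker. The next two theorems improve on these bounds.

**Theorem 3.1** (Linearly many walkers per bit). *For all integers $K\ge2$ and $L\ge1$,*
$$N(K,2^{-L})\le4K(L+1).$$

**Theorem 3.2** (Lower bounds). *There is an absolute constant $c>0$ such that, for all sufficiently large $K$ and all $L\ge1000\log K$,*
$$N(K,2^{-L})\ge cK\min\{L,\sqrt K\},\qquad N_+(K,2^{-L})\ge cK\min\{L,K\}.$$

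The proofs are in Appendix A and Appendices B–D respectively. Together with (3) they give two tight bounds.

**Corollary 3.3** (Optimal costs). *As $K\to\infty$,*
$$N_+(K,0)=\Theta(K^2),\qquad\text{and}\qquad N(K,2^{-L})=\Theta(KL)\quad\text{for }1000\log K\le L\le\sqrt K .$$

The first bound says that prerequisites can raise the cost of an exact average from two walkers to a constant fraction of the number of pairs. The second says that the best worst-case error of $m$ walkers with real weights is $2^{-\Theta(m/K)}$, for $m$ between a large multiple of $K\log K$ and a small multiple of $K^{3/2}$.

Drawing the design at random does not avoid the lower bounds. If every draw has error above $2^{-L}$, then some fixed pair has expected error at least $2^{-L}/K^2$.

## 4 THE HARD ORDER

### 4.1 Staircases and a gap

A *staircase* with $R$ steps of width $\nu$ has, in each step, $\nu$ edits called *teeth* and $100\nu$ edits called *helpers*. Each helper of step $i$ precedes every tooth of steps $i,\dots,R$. A tooth in a high step thus rarely comes early. A *mirrored* staircase has all these relations reversed.

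Fix integers $B,R,h$ with $B$ sufficiently large, $1\le R\le B$ and $n:=hRB\ge B^2$.

**Definition 4.1** (Base order). *The order $P_0$ is generated by the following edits and relations.*

1. *Two* gates *$x\prec y$, and $B$* keys *$f_1,\dots,f_B$ with $x\prec f_j$.*
2. *$h$* bays*. Each bay has a staircase and a mirrored staircase, both with $R$ steps of width $B$. The teeth of the first are $b$-teeth, and the $j$-th $b$-tooth of every step follows the key $f_j$. The teeth of the second are $a$-teeth, and all of them precede $y$.*
3. *For each key $f_j$, a* memory *staircase with $B$ steps of width one. Its teeth $u_{j,1},\dots,u_{j,B}$ all follow $f_j$.*
4. *A chain of $M$* ballast *edits before $x$ and another after $y$. Here $M=2^{25}n_0$, where $n_0$ is the number of edits in items 1–3.*

Since $n_0=2+B+101(2n+B^2)$, the total number of edits is $K'\le C_0n$ for an absolute constant $C_0$. We assume throughout that $K'\le2^B$.

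The symbol $\Pr$ always refers to a uniformly random walker of $P_0$. The *gap* of a walker is the sequence of edits strictly between $x$ and $y$. A $b$-tooth or a memory tooth can come before an $a$-tooth only if both lie in the gap. For a pair $e=(a,b)$ of an $a$-tooth and a $b$-tooth in the same bay, put
$$H_e=\Pr(a\text{ and }b\text{ lie in the gap}).$$

**Lemma 4.2** (Scales). *$H_e$ depends only on the steps of $a$ and $b$. Raising either step by one multiplies it by at most $2^{-B}$. Moreover $H_e\ge2^{-322RB}$.*

### 4.2 Windows and patterns

Let $G$ be a bipartite graph between the $RB$ $a$-teeth and the $RB$ $b$-teeth of a bay. Let $E$ be the union of its copies in all bays. We add the relation $a\prec b$ for every pair $(a,b)\notin E$, including pairs from different bays.

For an integer $z\ge0$, the *window* $E_z$ is
$$E_z=\{e\in E:\ 2^{-(z+1)B}<H_e\le2^{-zB}\}.$$
By Lemma 4.2, nonempty windows have $z\le322R$, and within a window the partners of any tooth lie in a single step. The *pattern* of a walker on $E_z$ is the vector $(\mathbf 1[b\text{ before }a])_{(a,b)\in E_z}$.

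**Lemma 4.3** (Few patterns). *The graph $G$ can be chosen so that $|E|\ge nRB/3$ and, on each window, the walkers that respect the added relations have at most $2^{6B}$ distinct patterns.*

We fix such a graph.

### 4.3 Storing bits in probabilities

Let $U$ be an array of bits $U(a,j,s)$, indexed by an $a$-tooth and $j,s\in[B]$. The order $P_U$ is generated by $P_0$, the relations of §4.2, and $a\prec u_{j,s}$ whenever $U(a,j,s)=1$. Every added relation runs from a minimal to a maximal edit of $P_0$, so there is no cycle.

Let $\Omega_U$ be the event that a walker of $P_0$ respects $P_U$. For $e=(a,b)\in E$ put
$$q_e(U)=\Pr(\Omega_U,\ b\text{ before }a)=\Pr(\Omega_U)\,p_{ba}(P_U). \tag{4}$$
Then $0\le q_e(U)\le H_e$. If $b$ has key $f_j$, we say that $e$ *reads* the $B$ bits $U(a,j,\cdot)$. Distinct pairs of one window read disjoint sets of bits, because the $b$-teeth of a step have distinct keys.

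**Lemma 4.4** (Separation). *If $U\ne U'$ differ only in bits read by pairs of $E_z$, then*
$$\max_{e\in E_z}2^{zB}\,|q_e(U)-q_e(U')|\ge2^{-163B}.$$

These lemmas explain Theorem 3.2. A window displays $B$ bits per pair. A walker supplies only $O(B)$ bits through its pattern and the relevant digits of its weight, so a window needs $\Omega(|E_z|)$ walkers. Different windows reuse the same bits of $U$. Their costs still add when the weights are nonnegative, because a walker is too heavy or too light for all but boundedly many windows.

## 5 RELATED WORK

**Choosing orderings for Shapley values.** The mean of random walkers is the estimator of Castro et al. (2009), and Mitchell et al. (2022) improve it by quadrature on permutations. Mayer & Wüthrich (2025) prove that an ordering and its reverse are exact for pairwise interactions, a property they attribute to the SHAP manual. Proposition 2.3 extends this to short chains. Uribarri & Matakos (2026) determine, to leading order, the number of coalition evaluations that exactness requires at each fixed interaction order, which is about $2K$ for pairs. Min-wise independent families (Broder et al., 2000) are closely related designs. All these works allow every ordering. Constrained orderings appear in asymmetric and priority-aware Shapley values (Frye et al., 2020; Lee et al., 2026), and Companeetz et al. (2026) study the computation of the former.

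**Linear extensions.** An exact design with nonnegative weights contains both orders of every incomparable pair. Its size is therefore at least the order dimension (Dushnik & Miller, 1941), which never exceeds $K/2$ for $K\ge4$ (Hiraguchi, 1951). Theorem 3.2 shows that matching the probabilities of these orders can require quadratically many extensions. Using random bipartite relations to limit what one extension can do is an idea of Erdős et al. (1991), and Brightwell & Keller (2011) use probabilistic constructions to limit how much two extensions can differ. Lemma 4.3 follows this line. We also use the order polytope (Stanley, 1986) and a standard packing argument. Our addition is the storage of bits in order probabilities and their reuse across scales.

## 6 CONCLUSION

**Limitations.** The lower bounds are asymptotic, have very large constants, and concern high accuracy on orders built for the purpose. They do not contradict the measurements of Anonymous (2026), and we make no claim that the interactions of a trained model are pairwise. They apply to estimators that give each walker one weight, independently of the states. An estimator that fits the pairwise model directly needs at most $1+K+\binom K2$ nodes.

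The designs of Theorem 3.1 use negative weights, which may amplify context noise and higher interactions. They also need the probabilities $p_{jk}$, whose exact computation is #P-hard (Brightwell & Winkler, 1991). Two questions remain open: where $N(K,0)$ lies between $K^{3/2}$ and $K^2$, and whether $O(KL)$ walkers suffice with nonnegative weights.

To conclude, the cost of averaging out pairwise interactions is set by the prerequisites. Two walkers suffice without prerequisites, and four for disjoint chains of two edits. For the worst order, an exact average with nonnegative weights takes $\Theta(K^2)$.

## A PROOFS OF PROPOSITION 2.3 AND THEOREM 3.1

**Four walkers suffice.** Let $F$ list the unconstrained edits, and let the chains be $s_i\prec t_i$ for $i\le d$. Put $S=s_1\cdots s_d$ and $T=t_1\cdots t_d$, and write a bar for reversal. Take the following walkers.

| Walker | Weight |
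|---|---|
| $F\,s_1t_1\cdots s_dt_d$ | $1/6$ |
| $\bar F\,s_dt_d\cdots s_1t_1$ | $1/6$ |
| $S\,F\,T$ | $1/3$ |
| $\bar S\,\bar T\,\bar F$ | $1/3$ |

Two edits from the same list $F$, $S$ or $T$ appear in each order with weight $1/2$. An unconstrained edit precedes $s_i$ with weight $1/3$ and $t_i$ with weight $2/3$. For $i\ne j$, the edit $t_i$ precedes $s_j$ with weight $1/6$. These are the true probabilities, because a uniform walker restricts to a uniform shuffle of any two chains.

**Three do not.** An unconstrained edit lies before, inside or after a two-edit chain. An exact design gives each case weight $1/3$, so it has at least three walkers. With exactly three, all weights equal $1/3$, and no order of two unconstrained edits can receive weight $1/2$. This proves Proposition 2.3. □

**The incomparable pairs fall into fewer than $2K$ classes.** Remove a longest chain $c_1\prec\dots\prec c_\ell$ from $P$. Give each remaining edit $u$ a level $\mathrm{lev}(u)\in[\ell]$, the length of the longest chain of remaining edits that ends at $u$. For each integer $d$ with $|d|<\ell$, form the class of incomparable pairs $(u,c_j)$ with $\mathrm{lev}(u)=j+d$. Repeat on the remaining edits. Every incomparable pair enters exactly one class. The removed chains have total length $K$, so there are at most $2K-1$ classes.

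**Any subset of a class can be reversed alone.** Fix a class, and let the block $Q_j$ consist of $c_j$ and its partners in the class. The blocks are disjoint antichains. For $j<j'$, no member of $Q_{j'}$ precedes a member of $Q_j$ in $P$. Indeed, let $u\in Q_j$ and $u'\in Q_{j'}$ be partners.

- The relation $u'\prec u$ contradicts their levels.
- The relation $u'\prec c_j$ would give $u'\prec c_{j'}$.
- The relation $c_{j'}\prec u$ would give $c_j\prec u$.

Contract each block to a point in the directed graph of all relations of $P$. A directed cycle would have to pass through a block. By transitivity its uncontracted vertices could be skipped, leaving a cycle along which the block index strictly increases. So there is no cycle, and some walker of $P$ keeps every block consecutive. The order within each block is free.

Given a subset of the class, place its edits $u$ immediately before their $c_j$. Then move each $c_j$ in front of those edits. The two resulting walkers differ on exactly the chosen pairs.

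**Binary expansion.** Start with any walker $\pi_0$ at weight one. For each classified pair $(u,c)$, the residual $p_{uc}-\mathbf 1[u\text{ before }c\text{ in }\pi_0]$ lies in $[-1,1]$. It is therefore within $2^{-L}$ of $-d_0+\sum_{s=1}^Ld_s2^{-s}$ for some digits $d_s\in\{0,1\}$.

For each class and each $s$, take the two walkers for the subset where $d_s=1$. Give them weights $2^{-s}$ and $-2^{-s}$, with the signs exchanged for $s=0$. The weights sum to one and the error is at most $2^{-L}$. The number of walkers is at most $1+2(2K-1)(L+1)\le4K(L+1)$. □

## B RANDOM WALKERS OF THE BASE ORDER

Put $\rho=2^{-14}$.

**Times.** Draw a uniform walker of $P_0$ and, independently, $K'$ uniform points of $[0,1]$. Assign the sorted points to the edits in order. The resulting *times* $t(\cdot)$ are uniform on the set of assignments that respect $P_0$, since each walker corresponds to a simplex of the same volume.

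At least $M$ edits precede $x$ and at least $M$ follow $y$. The number of points below $1/3$ has mean at most $0.7M$ and variance at most $M/2$. By Chebyshev's inequality it exceeds $M$ with probability at most $1/4$, and the same holds for the number above $2/3$. These counts are independent of the walker. Hence, for every event $\mathcal A$ determined by the walker,
$$\Pr\big(\mathcal A,\ \tfrac13\le t(x)<t(y)\le\tfrac23\big)\ge\tfrac12\Pr(\mathcal A). \tag{5}$$

**Lemma B.1** (Staircase). *Give a staircase with $R$ steps of width $\nu$ uniform times in $[0,1]$, subject to its relations and to the requirement that the $j$-th tooth of every step has time at least $\ell_j\in[0,1)$. Let $t_{i,j}$ be the time of tooth $j$ in step $i$. For every interval $I\subseteq[0,2/3]$ and every $i<R$, the probability that $t_{i+1,j}\in I$ is at most $\rho^\nu$ times the probability that $t_{i,j}\in I$.*

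*Proof.* Let $\tau_k$ be the least time of a tooth in steps $k$ and above. Integrating out the helpers gives the teeth the weight $\prod_k\tau_k^{100\nu}$. Let $V_R(i)$ be the integral of this weight over the allowed tooth times with $t_{i,j}\in I$, and put $\sigma=\prod_{j'}(1-\ell_{j'})$.

If $t_{i+1,j}\in I$ then $\tau_1\le2/3$. Deleting the first step therefore gives
$$V_R(i+1)\le\sigma\,(2/3)^{100\nu}\,V_{R-1}(i).$$

Conversely, take a configuration counted by $V_{R-1}(i)$, and let $k\ge i$ be the last index with $\tau_k<3/4$. Insert after step $k$ a new step whose tooth times are allowed and at least $3/4$. Such steps have volume at least $4^{-\nu}\sigma$. The old minima are unchanged, and the new one is at least $3/4$. The index $k$ can be recovered from the result, so the insertion is injective. Thus
$$V_R(i)\ge4^{-\nu}\sigma\,(3/4)^{100\nu}\,V_{R-1}(i).$$
The claim follows from $4(8/9)^{100}<2^{-14}$. □

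Call a set $D$ of keys and teeth *closed* if it contains the key of each of its $b$-teeth and memory teeth. List $D$ with each key before its teeth, and let $Z(D)$ be the probability that the gap is exactly this list. There are no other relations within $D$, so $Z(D)$ does not depend on the list.

**Lemma B.2** (Gap). *If $D$ is closed and $d=|D|\le5$, then*
$$\Pr(\mathrm{gap}\supsetneq D)\le\rho\,Z(D),\qquad Z(D)\le\Pr(\mathrm{gap}\supseteq D)\le(d!+1)\,Z(D).$$

*Proof.* Consider an admissible ordering of the $n_0$ edits other than ballast, with $i$ of them before $x$ and $i'$ after $y$. It extends to $\binom{M+i}{M}\binom{M+i'}{M}$ walkers. Raising $i$ or $i'$ by one multiplies this number by at least $1/\theta$, where $\theta=n_0/M=2^{-25}$.

Suppose that the gap contains $D$ in a given order and $k$ extra edits. We remove the extra edits in two groups, keeping the relative order within each group.

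- The $a$-teeth and the helpers of unmirrored staircases go immediately before $x$. They are minimal, so no relation is broken.
- The other extra edits go immediately after $y$. All of them are maximal except the keys. The teeth of a moved key are not in $D$, so they move with it or already lie after $y$.

The result is admissible, and its number of extensions is at least $\theta^{-k}$ times larger. The original is determined by the result, the positions of the extra edits in the gap, and the side to which each went. So there are at most $2^k\binom{k+d}{d}$ preimages. Summing over $k\ge1$ and over the orders of $D$ gives
$$\Pr(\mathrm{gap}\supsetneq D)\le d!\,\big((1-2\theta)^{-d-1}-1\big)Z(D)\le120\cdot13\,\theta\,Z(D)\le\rho\,Z(D).$$
The second claim follows by adding the at most $d!$ lists of $D$ itself. □

**Proof of Lemma 4.2.** Automorphisms of $P_0$ permute the bays, the $a$-teeth within a step, and the keys together with their $b$-teeth and memory staircases. So $H_e$ depends only on the two steps.

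Let $e'$ be obtained from $e=(a,b)$ by raising $b$ one step and keeping its key $f_j$. By (5), $H_{e'}$ is at most twice the probability of its event with both gates in $[1/3,2/3]$. Condition on all times outside the staircase of $b$, and apply Lemma B.1 with $I=[0,t(y))$. This gives $H_{e'}\le2\rho^BH_e\le2^{-B}H_e$. Reflecting time gives the same bound for $a$.

For the lower bound, condition on the times of all edits other than helpers, with both gates in $[1/3,2/3]$. The helpers are then independent. A helper of an unmirrored staircase is uniform on some $[0,\tau]$ with $\tau\ge t(x)$, so it precedes $x$ with probability at least $1/3$. Likewise, a helper of a mirrored staircase follows $y$ with probability at least $1/3$.

By (5), all helpers of the bay of $e$ behave in this way with probability at least $\frac12\,3^{-200RB}$. In such a walker, moving $f_j,b,a$ to the three positions after $x$ is admissible, and this map is at most $K'^3$-to-one. Since $3^{100}<2^{159}$ and $K'\le2^B$,
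$$H_e\ge\tfrac12\,3^{-200RB}K'^{-3}\ge2^{-322RB}.\qquad\square$$

**Memory teeth.** For $e=(a,b)$ with key $f_j$, let $H_{e,s}$ be the probability that $a$, $b$ and $u_{j,s}$ lie in the gap. Then
$$H_{e,s+1}\le2\rho\,H_{e,s},\qquad H_{e,s}\ge\tfrac12\,3^{-100B}K'^{-1}H_e\ge2^{-161B}H_e. \tag{6}$$
The first bound follows from (5) and Lemma B.1, conditioning on all times outside the memory staircase of $f_j$. For the second, apply (5) to the event that $a$ and $b$ lie in the gap. Given the times of the other edits, the $100B$ helpers of that memory staircase all precede $x$ with probability at least $3^{-100B}$. We may then move $u_{j,s}$ directly after $b$, and this map is at most $K'$-to-one.

## C PROOFS OF LEMMAS 4.3 AND 4.4

**The graph.** Put $\ell=RB$, so that $B\le\ell\le B^2$, and let $r=\lceil3\log\ell\rceil$. Include each possible edge independently with probability $1/2$. With probability tending to one as $B\to\infty$, the following hold.

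1. $G$ has at least $\ell^2/3$ edges.
2. $G$ contains no complete bipartite graph with $r$ vertices on each side.
3. For $1\le i\le r$, any $i$ vertices on one side have at most $2^{1-i}B+(r+2)\log\ell$ common neighbours in any one step of the other side.

Property 1 follows from Chebyshev's inequality. Property 2 fails with probability at most $\ell^{2r}2^{-r^2}\le\ell^{-r}$. For property 3, the number $X$ of common neighbours in a step satisfies $\mathbb E\,2^X=(1+2^{-i})^B\le2^{2^{1-i}B}$. By Markov's inequality, each of at most $2r\ell^{r+1}$ choices of vertices and step fails with probability at most $\ell^{-r-2}$.

Fix $G$ with all three properties. Then $|E|\ge h\ell^2/3=nRB/3$.

**The patterns.** Say that a walker *reverses* $(a,b)$ if it puts $b$ before $a$. It cannot reverse pairs $(a,b)$ and $(a',b')$ from different bays, since $a\prec b'$ and $a'\prec b$ would close a cycle. So its reversed pairs lie in one bay.

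List the $a$-teeth of that bay from latest to earliest as $a^1,a^2,\dots$, and its $b$-teeth from earliest to latest as $b^1,b^2,\dots$. If $(a^i,b^{i'})$ is reversed, so is every pair with smaller or equal indices, and all these pairs are edges. By property 2, $\min(i,i')<r$.

The $b$-teeth before $a^i$ are common neighbours of $a^1,\dots,a^i$. Those that form a pair of $E_z$ with $a^i$ lie in one step, determined by $a^i$ and $z$. Property 3 bounds the number of these candidates, and the same argument applies to $b^i$.

A pattern is thus specified by the bay, the first $r$ teeth of both lists, and a subset of the candidates for each of these teeth. The number of patterns is at most
$$h\,\ell^{2r}\,2^{2(2B+r(r+2)\log\ell)}=h\,2^{4B+O(\log^3B)}\le2^{6B},$$
because $h\le K'\le2^B$ and $B$ is large. This proves Lemma 4.3. □

**The first differing bit.** Let $U,U'$ be as in Lemma 4.4. Choose a differing bit $(a,j,s)$ with $s$ as small as possible. By symmetry assume $U(a,j,s)=0$ and $U'(a,j,s)=1$. Let $e=(a,b)\in E_z$ read this bit, and put $D_{s'}=\{f_j,b,a,u_{j,s'}\}$ for $s'\in[B]$. Note that $H_{e,s'}=\Pr(\mathrm{gap}\supseteq D_{s'})$.

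An added relation can be violated only if both its ends lie in the gap. A walker whose gap is exactly $f_j,b,u_{j,s},a$ therefore counts towards $q_e(U)$ and not towards $q_e(U')$. By Lemma B.2, these walkers have probability $Z(D_s)\ge H_{e,s}/25$.

**The other bits cannot cancel it.** Consider a walker that counts towards $q_e(U')$ and not towards $q_e(U)$. Its gap contains $f_j,b,a$. It also violates some relation $a'\prec u_{j',s'}$ that $U$ imposes and $U'$ does not. Hence $s'\ge s$ and $(a',j',s')\ne(a,j,s)$, and both $a'$ and $u_{j',s'}$ lie in the gap. There are three cases.

*Case $j'=j$ and $s'=s$.* Then $a'\ne a$, so the gap strictly contains $D_s$. By Lemma B.2 this has probability at most $\rho H_{e,s}$.

*Case $j'=j$ and $s'>s$.* By (6), the probability is at most $\sum_{s'>s}H_{e,s'}\le3\rho H_{e,s}$.

*Case $j'\ne j$.* The gap contains $D'=\{f_j,f_{j'},b,a,u_{j',s'}\}$, which has probability at most $121\,Z(D')$. In a walker whose gap is exactly this list, both keys precede all teeth of the memory staircases of $f_j$ and $f_{j'}$. Exchanging these two staircases, while leaving the keys in place, is therefore admissible. The exchange is its own inverse, and it shows that
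$$Z(D')=Z(D_{s'}\cup\{f_{j'}\}).$$
As $j'$ varies, the right side gives the probabilities of disjoint events on which the gap strictly contains $D_{s'}$. Their sum is at most $\rho H_{e,s'}$. Summing over $s'\ge s$ with (6) bounds this case by $242\rho H_{e,s}$.

Combining the three cases and using (6) again,
$$q_e(U)-q_e(U')\ge\Big(\frac1{25}-246\rho\Big)H_{e,s}\ge\frac{H_{e,s}}{50}\ge2^{-162B}H_e .$$
Since $H_e>2^{-(z+1)B}$, Lemma 4.4 follows. □

## D PROOF OF THEOREM 3.2

Put $\delta=2^{-164B}$ and $\boldsymbol q_z(U)=(2^{zB}q_e(U))_{e\in E_z}\in[0,1]^{E_z}$. All distances are in the maximum norm. Patterns are those counted in Lemma 4.3, a set that does not depend on $U$.

**One array is hard for every window.** Call $U$ *easy* for a nonempty window $E_z$ if $\boldsymbol q_z(U)$ lies within $\delta$ of the linear span of some $m_z=\lfloor|E_z|/400\rfloor$ patterns, with repetitions allowed.

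Fix the bits not read by $E_z$. The remaining bits give $2^{B|E_z|}$ vectors $\boldsymbol q_z(U)$. By Lemma 4.4 they are pairwise at least $8\delta$ apart.

Let $V$ be a subspace of dimension at most $m_z$. Replace each of these vectors that lies within $\delta$ of $V$ by a nearest point of $V$. The resulting points have norm at most $1+\delta$ and are pairwise at least $6\delta$ apart. Comparing volumes of balls in $V$ bounds their number by
$$\Big(\frac{1+4\delta}{3\delta}\Big)^{m_z}\le\delta^{-m_z}.$$

By Lemma 4.3 there are at most $2^{6Bm_z}$ spans. So at most $2^{170Bm_z}\le2^{B|E_z|/2}$ of the choices are easy. A uniformly random $U$ is therefore easy for a given nonempty window with probability at most $2^{-B/2}$. There are at most $322B+1$ nonempty windows, so for large $B$ some $U$ is easy for none. Fix this $U$.

**Rescaling a design.** Take a design for $P_U$ with $m$ walkers and error at most $2^{-500RB}$. Let $\boldsymbol\chi_{r,z}$ be the pattern of walker $r$ on $E_z$, and put $\lambda_{r,z}=2^{zB}\Pr(\Omega_U)\lambda_r$. By (4) and $z\le322R$,
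$$\Big\|\sum_r\lambda_{r,z}\boldsymbol\chi_{r,z}-\boldsymbol q_z(U)\Big\|_\infty\le2^{-178RB}\le\delta/2. \tag{7}$$

**Real weights.** Let $R=1$. All $H_e$ are then equal, so $E$ is a single window. Since $U$ is not easy, (7) gives
$$m>|E|/400\ge nB/1200. \tag{8}$$

**Nonnegative weights.** Let $1\le R\le B$, and suppose that all weights are nonnegative. We claim that
$$m\ge\frac{|E|}{400\cdot168}\ge\frac{nRB}{201600}. \tag{9}$$
Since $|E|\le K'^2$, we may assume $m\le K'^2\le2^{2B}$. Call walker $r$ *active* for $z$ if $2^{-167B}\le\lambda_{r,z}\le2$.

A walker with $\lambda_{r,z}>2$ has zero pattern on $E_z$. Otherwise, by nonnegativity, a coordinate of the sum in (7) would exceed 2, whereas those of $\boldsymbol q_z(U)$ are at most 1. The walkers with $\lambda_{r,z}<2^{-167B}$ contribute at most $2^{-165B}\le\delta/2$ in total to each coordinate.

So $\boldsymbol q_z(U)$ lies within $\delta$ of the span of the active patterns. Each nonempty window therefore has more than $|E_z|/400$ active walkers. Since $\lambda_{r,z+1}=2^B\lambda_{r,z}$, a walker is active for at most 168 values of $z$. Summing over the windows proves (9).

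**Parameters.** Given large $K$ and $L\ge1000\log K$, put
$$n^*=\lfloor K/C_0\rfloor,\qquad B=\big\lfloor\min\{L/500,\ \sqrt{n^*}/2\}\big\rfloor .$$
For real weights take $R=1$. For nonnegative weights take $R=\min\{B,\lfloor L/(500B)\rfloor\}$. In both cases take $h=\lfloor n^*/(RB)\rfloor$.

Then $RB\le B^2\le n^*/4$, so $B^2\le3n^*/4\le n\le n^*$. Also $K'\le K\le2^B$ and $500RB\le L$. All assumptions of §4 hold, and a design with error at most $2^{-L}$ satisfies (7). Appending a chain of $K-K'$ edits after all others gives exactly $K$ edits and changes no order probability among the original ones.

Finally, $n=\Theta(K)$ and $B=\Theta(\min\{L,\sqrt K\})$, and for nonnegative weights $RB=\Theta(\min\{L,K\})$. The two bounds of the theorem are now (8) and (9). □
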